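# A Short Proof and a Correction of the Performance-Loss Bound for Multi-Agent Systems under Communication Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the loss in reach-avoid probability that a team suffers when only $K$ of its agents may communicate at each step. Soudijani and Dimitrova (IJCAI 2025) bound this loss by $\sqrt{1-e^{-D}}$, where $D$ is an entropy-based cost. Their statement and their proof concern two different executions. For the execution in the statement, the bound is false: the cost can be zero while the loss is arbitrarily close to one. For the execution that their proof analyzes, we derive the bound from a single likelihood ratio, for all games and all positional policies, with the same cost and a stronger conclusion. We also give conditions under which the printed statement holds, and we recover a guarantee for their synthesis method.

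## 1 Introduction

A joint policy for a cooperative multi-agent system may make each agent's action depend on the states of all the others. When bandwidth is limited, agents must guess the states that they are not told. A designer then needs to know how much these guesses can lower the probability of completing the task.

Soudijani and Dimitrova [2025], cited below as SD, consider teams in which a communication policy selects $K$ agents to exchange their states at each step. Their main result [SD, Theorem 1] states that

$$p-\widehat p\;\le\;\sqrt{1-e^{-D}}. \tag{1}$$

Here $p$ and $\widehat p$ are the reach-avoid probabilities with unrestricted and restricted communication. The cost $D$ measures the dependence among agents that the communication policy leaves uncovered.

**As printed, (1) is false, so the statement must be corrected before it can be proved.** In the definition of $\widehat p$, agents carry their guesses from one step to the next. The proof instead uses the law that arises when guesses are drawn afresh from the conditional distribution of the state. Section 5 shows that the difference matters already for three agents and two steps.

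Our main result, Theorem 1, is (1) for the law used in that proof, with no additional assumption on the game or the policies. The argument of SD bounds a mixture over coalitions by the log-sum inequality. It then expands two families of entropies into sums over infinite paths and matches the results. We record the chosen coalition in the path. Its probability cancels from the likelihood ratio, no mixture appears, and the expected log-ratio is exactly the cost. The inequalities of Jensen and Cauchy–Schwarz finish the proof.

**Related work.** Reconstructing a centralized policy from local information is an established idea [Dobbe et al., 2017], as is averaging a policy over the unobserved part of the state [Warrington et al., 2021]. For one decision and fixed information sets, Vyaltsev et al. [2026] and Li [2026] express the divergence from the product of such averages through total correlation and mutual information. Our computation is a counterpart for paths with randomly changing coalitions.

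The passage from divergence to probabilities is the inequality of Bretagnolle and Huber [1979]. We include its textbook proof [Tsybakov, 2009, Section 2.4] and keep an intermediate term. Recording a mixing variable is likewise a standard device in information theory.

Apart from SD, the nearest work is that of Karabag et al. [2022]. They introduced carried guesses under the name *imaginary play*, and they obtained a bound of the form (1) with total correlation as the cost. The plan of comparing path distributions by their divergence is theirs. Their model has neither public states nor coalitions of some of the agents, and our counterexamples do not apply to it.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, and $\Delta(X)$ for the distributions on a finite set $X$. Logarithms are natural, and $H$ denotes entropy. For distributions $\Gamma,\Gamma'$ on a finite set,
$$\mathrm{KL}(\Gamma\,\|\,\Gamma')=\sum_{\omega:\,\Gamma(\omega)>0}\Gamma(\omega)\log\frac{\Gamma(\omega)}{\Gamma'(\omega)}.$$

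### Multi-Agent Markov Decision Processes

**Definition 1.** In a *multi-agent Markov decision process (MMDP)*, each agent $i\in[N]$ has a finite state set $\mathcal S^i$, a finite action set $\mathcal A^i$, an initial state, and a partial transition function $P^i:\mathcal S^i\times\mathcal A^i\to\Delta(\mathcal S^i)$. Every state has an enabled action. The joint states and actions are $\mathcal S=\prod_i\mathcal S^i$ and $\mathcal A=\prod_i\mathcal A^i$, and the joint transition function is $P(s,a,u)=\prod_iP^i(s^i,a^i,u^i)$.

A superscript $B\subseteq[N]$ selects the coordinates in $B$.

A positional *action policy* $\pi_{act}:\mathcal S\to\Delta(\mathcal A)$ chooses enabled actions and generates a random path $S_0A_1S_1A_2\dots$. The symbols $\mathbb P$, $\mathbb E$ and $H$ always refer to this unrestricted execution. We abbreviate
$$\mu(a,u\mid s)=\pi_{act}(s)(a)\,P(s,a,u).$$

Like SD, we consider executions whose path entropy $\sum_{t\ge1}H(A_tS_t\mid S_{t-1})$ is finite, so that the cost is defined. If a sink is used to end the run, we treat it as one more state of each agent, entered by one more local action.

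A *reach-avoid objective* consists of disjoint sets $\mathcal S_{target},\mathcal S_{avoid}\subseteq\mathcal S$. A path meets the objective if it visits $\mathcal S_{target}$ without first visiting $\mathcal S_{avoid}$. We denote the $\mathbb P$-probability of this event by $p$.

## 3 Problem Formulation

We begin with the simplest way in which a restriction causes a loss.

**Example 1.** Two agents each write one of $m$ symbols, and they succeed if the symbols agree. The policy that has both write the same uniformly random symbol always succeeds. If the agents must sample from this policy separately, they succeed with probability $1/m$.

**Definition 2** (SD). A *cooperative Markov game* is an MMDP together with a number $K\in\{0,\dots,N\}$ and a factorization $\mathcal S^i=\mathcal O^i\times\mathcal L^i$ of each agent's states into a *public* and a *local* part. A positional *communication policy* $\pi_{comm}$ maps each joint public state to a distribution on *coalitions*, which are the $K$-element subsets of $[N]$.

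We write $s=(o,l)$ and $S_t=(O_t,L_t)$. A coalition $c$ determines a partition $\mathcal B(c)$ of $[N]$ into *blocks*: the set $c$, if it is nonempty, and the singletons outside $c$. The *view* of a block $B$ is $v^B=(o,l^B)$, and we put $V^B_t=(O_t,L^B_t)$. The probability that $B$ is a block at public state $o$ is
$$w(o,B)=\sum_{c:\,B\in\mathcal B(c)}\pi_{comm}(o)(c).$$

### Execution under Restricted Communication

At each step, a coalition is drawn from $\pi_{comm}$. Each block completes its view to a joint state $z$ by guessing the missing local states. It draws a joint action from $\pi_{act}(z)$ and performs its own part of that action. Blocks randomize independently, and the real state moves according to $P$. It remains to say how the guesses are made.

**Carried guesses.** Each agent stores a copy of every other agent's local state. The copies are initially correct, and a block uses those of its lowest-numbered member. Suppose the block draws $a$ at the completed state $z$. Each member then resamples its copy of agent $k$ from $P^k(z^k,a^k,\cdot)$, conditioned on the new public state of $k$.

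This is the chain $\widehat M_\pi$ of [SD, Section 3]. Its reach-avoid probability is $\widehat p$.

**Fresh guesses.** At step $t$, a block $B$ with view $v$ draws $z$ from $\mathbb P(S_{t-1}=\cdot\mid V^B_{t-1}=v)$. If the conditioning event is null, the block takes any enabled action. These distributions can be computed from the model, so no further communication is needed. We denote the resulting reach-avoid probability by $\widetilde p$.

With fresh guesses, the block's action is distributed as $A^B_t$ given $V^B_{t-1}=v$. Its next state depends only on this action and on $s^B$, which is part of $v$. Hence, given the past and the coalition, the blocks draw their actions and next states independently from
$$\mu^B_t(a^B,u^B\mid v)=\mathbb P\big(A^B_t=a^B,\ S^B_t=u^B\ \big|\ V^B_{t-1}=v\big). \tag{2}$$

This is the law used in [SD, Appendix A]. The proof there writes a step of the restricted execution as a mixture over coalitions of products of block factors. Its final comparison identifies these factors with (2). The identification is valid for fresh guesses, but it can fail for carried guesses.

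**Problem 1.** Given a game, an objective and a pair of positional policies, bound the losses $p-\widetilde p$ and $p-\widehat p$ in terms of the cost of the pair.

## 4 Performance Guarantees

We fix a game, an objective and positional policies $(\pi_{comm},\pi_{act})$. We first treat the cost $D$, and then the proxy that SD minimize. The proofs are in Appendix A.

### 4.1 Cost Function and Performance Loss

In block notation, the cost of [SD, Section 4.1] is
$$D=\sum_{\emptyset\ne B\subseteq[N]}G^B-\sum_{t\ge1}H(A_tS_t\mid S_{t-1}), \tag{3}$$
where
$$G^B=-\sum_{t\ge1}\mathbb E\Big[w(O_{t-1},B)\,\log\mu^B_t\big(A^B_t,S^B_t\mid V^B_{t-1}\big)\Big].$$

Writing out the expectation gives their term $G^c$ for a coalition and their term $G^i$ for an agent outside it. For $K=1$, our $G^{\{i\}}$ is the sum of these two terms. They condition the last entropy in (3) on the whole past, which gives the same value by the Markov property.

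Let $D_T$ be (3) with all sums over time restricted to $t\le T$. Each $G^B$ is a series of nonnegative terms and the subtracted series is finite. Thus $D_T\to D$, where we allow $D=\infty$.

**Theorem 1.** *For every cooperative Markov game, reach-avoid objective and pair of positional policies,*
$$e^{-D/2}\;\le\;\sqrt{p\,\widetilde p}+\sqrt{(1-p)(1-\widetilde p)}\;\le\;\sqrt{1-(p-\widetilde p)^2}. \tag{4}$$
*In particular, $|p-\widetilde p|\le\sqrt{1-e^{-D}}$.*

When $p=1$, the first inequality gives $\widetilde p\ge e^{-D}$. For small costs, the loss is then at most $D$ rather than about $\sqrt D$. Example 1 attains $\widetilde p=e^{-D}$, since there $D=2\log m-\log m$ and $\widetilde p=1/m$.

For carried guesses, the bound holds under two conditions. The next statement extends the no-communication case of Karabag et al. [2022]. Section 5 shows that neither condition can be dropped.

**Proposition 1.** *Suppose that*

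1. *all coalitions used by $\pi_{comm}$ give the same partition, and*
2. *public states evolve autonomously: for each agent $k$, the public marginal of $P^k((o^k,l^k),a^k,\cdot)$ is a distribution $R^k(o^k,\cdot)$ that does not depend on $l^k$ or $a^k$.*

*Then (4) holds with $\widehat p$ in place of $\widetilde p$. In particular, (1) holds.*

### 4.2 Policy Synthesis

The laws (2) depend on time, whereas the synthesis method of SD works with occupancy measures. As in that method, suppose there is a joint sink $s_\alpha$, recognizable from its public part, in which each agent has only a self-loop. Suppose also that
$$\nu_{s,a}=\sum_{t\ge1}\mathbb P(S_{t-1}=s,\ A_t=a)$$
is finite for all $s\ne s_\alpha$.

Let $\nu_{v,a^B}$ be the marginal of $\nu$ on the view and action of $B$. Define the positional rule
$$\bar\pi^B(v)(a^B)=\frac{\nu_{v,a^B}}{\sum_{b^B}\nu_{v,b^B}}.$$
At the sink and at views of occupancy zero, the rule takes any enabled action. The proxy cost of [SD, Section 4.2] equals
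$$\bar D=\sum_{s\ne s_\alpha}\ \sum_{a:\,\nu_{s,a}>0}\nu_{s,a}\Big[\log\pi_{act}(s)(a)-\sum_Bw(o,B)\log\bar\pi^B(v^B)(a^B)\Big]. \tag{5}$$
Their expression also contains transition entropies. These cancel because $P$ is a product and $\sum_{B\ni i}w(o,B)=1$ for every agent $i$.

**Proposition 2.** *Let $\bar p$ be the reach-avoid probability when coalitions follow $\pi_{comm}$ and each block $B$ independently follows $\bar\pi^B$. Then (4) holds with $\bar p,\bar D$ in place of $\widetilde p,D$. In particular, $|p-\bar p|\le\sqrt{1-e^{-\bar D}}$.*

The optimization problem of SD can therefore be kept unchanged. Its objective bounds the loss, provided that the agents execute the marginals $\bar\pi^B$ of the computed solution.

## 5 Counterexamples for Carried Guesses

We give two scenarios in which (1) fails. The first satisfies condition 2 of Proposition 1, and the second satisfies condition 1.

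In both, each agent's public state contains a clock that starts at $0$ and advances deterministically to a final value. At that value, the only action is a self-loop. All local states start at $0$, and the final joint states outside the target form $\mathcal S_{avoid}$. States with unequal clocks never occur, even as guesses, so the policies are arbitrary there. Every conditioning in the updates of the copies is on an event of positive probability.

### Scenario #1 with a Changing Coalition

Let $N=3$, $K=2$ and $\mathcal L^i=\mathbb Z_m$ with $m\ge2$. The public state is just the clock, whose final value is $2$. At clocks $0$ and $1$, each agent chooses an element of $\mathbb Z_m$, which becomes its local state. The target is $l^1=l^2-l^3$ at clock $2$. The policies are as follows.

| Clock | Coalition | Joint action |
|---|---|---|
| $0$ | $\{2,3\}$ | $(0,x,x)$ with $x$ uniform in $\mathbb Z_m$ |
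| $1$ | $\{1,2\}$ | $(l^2-l^3,\ l^2,\ l^3)$ |

**Result.** The action policy succeeds from every state at clock $0$ or $1$, so $p=1$.

In the first step, the blocks $\{1\}$ and $\{2,3\}$ have entropies $0$ and $\log m$, and the joint entropy is $\log m$. In the second step of the unrestricted execution, the local states and the action are both $(0,x,x)$. Both blocks know $x$, so all entropies vanish. Hence $D=0$. Since the clock is public, $\bar D=0$ as well.

Now use carried guesses. In the first step, the coalition draws $(0,x,x)$, while agent 1 independently draws $(0,y,y)$. The real local states become $(0,x,x)$, and agent 1's copy of agent 3 becomes $y$. In the second step, the coalition $\{1,2\}$ uses this copy and completes its view to $(0,x,y)$. The final local states are $(x-y,x,x)$, which meet the target exactly when $x=y$. Thus
$$p-\widehat p=1-\frac1m,\qquad\text{whereas}\qquad\sqrt{1-e^{-D}}=0.$$

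This refutes (1), and also every bound $p-\widehat p\le f(D)$ with $f(0)<1$. It also exhibits the failure of (2) for carried guesses. Under (2), agent 1's second action is always $0$, but in $\widehat M_\pi$ it is uniform.

### Scenario #2 with an Informative Public State

Scenario #1 uses the rule for choosing whose copies a coalition adopts. It also uses guessed states that the unrestricted execution never visits. The next scenario uses neither.

Let $N=2$, $K=1$ and $\mathcal L^i=\{0,1\}$, with final clock value $3$. The coalition is always $\{1\}$. Agent 2 has a single action. In step 1, its local state becomes a uniform bit $x$, which it keeps. In step 2, its public state acquires a signal that differs from $x$ with probability $\varepsilon\in(0,1)$. In step 3, only its clock changes.

Agent 1 waits for two steps and then chooses its own local bit. The target is $l^1=l^2$ at clock $3$, and the action policy has agent 1 choose $l^2$.

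**Result.** Again $p=1$. In the first two steps, only agent 2 is random, and its block entropy equals the joint entropy. The third step contributes the entropy of $x$ given the signal. Hence
$$D=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon).$$

With carried guesses, agent 1's copy after step 1 is a uniform bit $y$ independent of $x$. Every transition from $y$ keeps $y$, so conditioning on the signal leaves the copy unchanged. Therefore $\widehat p=1/2$ for every $\varepsilon$. For $\varepsilon=0.01$ we have $D<0.057$. The right side of (1) is then below $0.24$, while the loss is $0.5$.

## 6 Discussions and Future Work

**Limitations and Extensions.** Theorem 1 keeps the games, policies and cost of SD, but it changes their rule for guessing. Section 5 shows that some change is unavoidable. Our examples leave their optimization procedure and their reported cost values untouched. They do show that a zero cost alone does not certify a policy executed with carried guesses.

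**Costs for Carried Guesses.** The conditions of Proposition 1 are sufficient, and we do not claim that they characterize when (1) holds. By Scenario #1, a general cost for carried guesses would have to account for states that the agents imagine but the unrestricted execution never visits. We leave open whether such a cost can be optimized efficiently.

## References

[Bretagnolle and Huber, 1979] J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47:119–137, 1979.

[Dobbe et al., 2017] R. Dobbe, D. Fridovich-Keil, and C. Tomlin. Fully decentralized policies for multi-agent systems: An information theoretic approach. arXiv:1707.06334, 2017.

[Karabag et al., 2022] M. O. Karabag, C. Neary, and U. Topcu. Planning not to talk: Multiagent systems that are robust to communication loss. In *AAMAS*, pages 705–713, 2022.

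[Li, 2026] Z. Li. A unified perspective on cooperative multi-agent reinforcement learning. arXiv:2612.35016, 2026.

[Soudijani and Dimitrova, 2025] S. Soudijani and R. Dimitrova. Synthesis of communication policies for multi-agent systems robust to communication restrictions. In *IJCAI*, pages 257–266, 2025. Version with appendices: arXiv:2505.13311.

[Tsybakov, 2009] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Vyaltsev et al., 2026] V. Vyaltsev, A. Andreychuk, T. Zlotnikova, K. Yakovlev, A. Panov, and A. Skrynnik. Decentralized Master-Mind: Joint action refinement through iterative intent denoising in multi-agent pathfinding. arXiv:2609.32019, 2026.

[Warrington et al., 2021] A. Warrington, J. W. Lavington, A. Ścibior, M. Schmidt, and F. Wood. Robust asymmetric learning in POMDPs. In *ICML*, 2021.

## A Proofs from Section 4

### A.1 The Main Bound

We first prove the classical estimate behind the Bretagnolle–Huber inequality.

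**Lemma 1.** *Let $\Gamma,\Gamma'$ be distributions on a finite set, with $\Gamma'>0$ wherever $\Gamma>0$. If an event has probability $x$ under $\Gamma$ and $y$ under $\Gamma'$, then*
$$e^{-\mathrm{KL}(\Gamma\|\Gamma')/2}\le\sqrt{xy}+\sqrt{(1-x)(1-y)}\le\sqrt{1-(x-y)^2}.$$

*Proof.* By Jensen's inequality, the left side is at most $\sum_\omega\sqrt{\Gamma(\omega)\Gamma'(\omega)}$. Applying Cauchy–Schwarz on the event and on its complement gives the first inequality. The second is Cauchy–Schwarz for the vectors $(\sqrt x,\sqrt{1-y})$ and $(\sqrt y,\sqrt{1-x})$. ∎

**Theorem 1 (restated).** *For every game, objective and pair of positional policies,*
$$e^{-D/2}\le\sqrt{p\,\widetilde p}+\sqrt{(1-p)(1-\widetilde p)}\le\sqrt{1-(p-\widetilde p)^2}.$$

*Proof.* Fix $T$ and consider sequences $\omega=(c_t,a_t,s_t)_{t=1}^T$ of coalitions, actions and states. Let $\Gamma'$ be their law under fresh guesses. Let $\Gamma$ be their law in the unrestricted execution, where each coalition is drawn from $\pi_{comm}$ and then ignored. Whenever $\Gamma(\omega)>0$, we have, using (2),
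$$
\begin{aligned}
\Gamma(\omega)&=\prod_{t=1}^T\pi_{comm}(o_{t-1})(c_t)\;\mu(a_t,s_t\mid s_{t-1}),\\
\Gamma'(\omega)&=\prod_{t=1}^T\pi_{comm}(o_{t-1})(c_t)\prod_{B\in\mathcal B(c_t)}\mu^B_t(a^B_t,s^B_t\mid v^B_{t-1})\;>\;0.
\end{aligned}
$$
The coalition probabilities cancel, so
$$\log\frac{\Gamma(\omega)}{\Gamma'(\omega)}=\sum_{t=1}^T\Big[\log\mu(a_t,s_t\mid s_{t-1})-\sum_{B\in\mathcal B(c_t)}\log\mu^B_t(a^B_t,s^B_t\mid v^B_{t-1})\Big].$$

Take the mean under $\Gamma$. The first term in the bracket has mean $-H(A_tS_t\mid S_{t-1})$. Given the states and actions, a set $B$ belongs to $\mathcal B(c_t)$ with probability $w(o_{t-1},B)$, so it contributes the $t$-th term of $G^B$. Thus
$$\mathrm{KL}(\Gamma\,\|\,\Gamma')=D_T.$$

Apply Lemma 1 to the event that the objective is met within $T$ steps. As $T\to\infty$, its two probabilities tend to $p$ and $\widetilde p$, and $D_T$ tends to $D$. ∎

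### A.2 The Two Complements

Neither of the following proofs is needed for Theorem 1.

*Proof of Proposition 1.* Let $B$ range over the fixed partition, and put $R=\prod_kR^k$. Suppose the public state is $o$ and the blocks have completed states $z_B$. Consider the event that the public state moves to $o'$, where $R(o,o')>0$, while each block draws the joint action $a_B$ and obtains the next completed state $z'_B$ with public part $o'$.

For a given block, each member $k$ contributes a factor $P^k$ to the probability of this event. Each guessed agent $k$ contributes $P^k/R^k$. Since the blocks partition the agents, the probability is
$$R(o,o')\prod_B\frac{\mu(a_B,z'_B\mid z_B)}{R(o,o')}.$$

Let $X=(S_0,A_1,\dots,S_T)$ and $Y=(O_0,\dots,O_T)$. By condition 2, $\mathbb P(Y=y)=\prod_tR(o_{t-1},o_t)$. Multiply the display over $t\le T$ and sum out the guessed coordinates. Under carried guesses, a real path $x$ with public part $y$ then has probability
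$$\Gamma'(x)=\mathbb P(Y=y)\prod_B\mathbb P(X^B=x^B\mid Y=y).$$
This is positive wherever $\Gamma(x)=\mathbb P(X=x)$ is positive, and
$$\mathrm{KL}(\Gamma\,\|\,\Gamma')=H(Y)+\sum_BH(X^B\mid Y)-H(X).$$

Condition 2 gives the first relation below. The second follows from the chain rule, because conditioning does not increase entropy:
$$H(Y)=\sum_{t\le T}\sum_BH(O^B_t\mid V^B_{t-1}),\qquad H(X^B\mid Y)\le\sum_{t\le T}H(A^B_tS^B_t\mid V^B_{t-1},O^B_t).$$
Since $O^B_t$ is part of $S^B_t$, adding these relations yields
$$\mathrm{KL}(\Gamma\,\|\,\Gamma')\le\sum_{t\le T}\sum_BH(A^B_tS^B_t\mid V^B_{t-1})-H(X)=D_T.$$
The last equality holds because $w(o,B)$ is $1$ on the fixed partition and $0$ otherwise. Apply Lemma 1 and let $T\to\infty$ as before. ∎

*Proof of Proposition 2.* Take $\Gamma$ as in the proof of Theorem 1, and let $\Gamma'$ be the law of $\omega$ under the rules $\bar\pi^B$. Whenever $\Gamma(\omega)>0$, we have $\Gamma'(\omega)>0$ and
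$$\frac{\Gamma(\omega)}{\Gamma'(\omega)}=\prod_{t=1}^T\frac{\pi_{act}(s_{t-1})(a_t)}{\prod_{B\in\mathcal B(c_t)}\bar\pi^B(v^B_{t-1})(a^B_t)}.$$
Steps taken at the sink contribute the factor $1$. Hence $\mathrm{KL}(\Gamma\,\|\,\Gamma')$ is the finite sum (5), with each outer weight $\nu_{s,a}$ replaced by $\sum_{t\le T}\mathbb P(S_{t-1}=s,A_t=a)$. This tends to $\bar D$. Apply Lemma 1 and let $T\to\infty$. ∎
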